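# Persistent Bursting of a Smoothing Neural Network With Adaptive Penalty on Convex Piecewise Linear Programs

Claude

*Autonomous unpublished manuscript*

***Abstract*— The smoothing neural network of Bian and Chen replaces an exact penalty parameter by a feedback computed from gradients. Its main theorem asserts that the velocity, which is the residual of the smoothed stationarity equation, tends to zero. We disprove this assertion on a convex problem in three variables: a linear function plus one absolute value is minimized over a prism. Every trajectory converges to the minimizer. Yet from almost every initial point the residual returns above a fixed positive level forever, and neither the penalty nor the multiplier estimates converge. The failure occurs with the original parameters and all four proposed smoothings of the constraints, and it survives small perturbations of the data. For linear objectives plus weighted absolute values on polytopes with interior and a unique minimizer, we show that it requires an active kink and two active constraints. Three is therefore the least dimension of a nondegenerate example in this class. One extra factor in the penalty restores the assertion on the whole class.**

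***Index Terms*— Adaptive penalty, counterexample, Lagrange multiplier, neural network, piecewise linear programming, smoothing approximation.**

## I. Introduction

Optimization networks usually enforce constraints by a penalty [2], [3]. An exact penalty needs a parameter larger than the unknown multipliers, and it leads to a differential inclusion. Bian and Chen [1] removed both requirements. They smooth the data, let the smoothing parameter decay, and compute a bounded penalty from the current gradients. Their Theorem 3 states that every trajectory $u$ has the following properties:

1) $\dot u\in L^2(0,\infty)$;
2) the objective value converges and $\|\dot u(t)\|\to0$;
3) all cluster points are Clarke stationary.

The limit $\dot u\to0$ says that the multipliers produced by the network eventually certify stationarity to any tolerance. Its proof [1, (48)] infers that a bounded monotone function has derivative tending to zero, which is not valid in general. One would still expect the conclusion for convex problems, since the speed of a convex subgradient flow with a minimizer decreases to zero [4].

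In this paper, we examine the question for

$$
\begin{array}{ll}
\min & f(x)=\langle d_0,x\rangle+\sum_{j=1}^{l}\rho_j|\langle d_j,x\rangle-\ell_j|\\[2pt]
\text{such that} & g_i(x)=\langle a_i,x\rangle-b_i\le0,\quad i=1,\dots,m
\end{array}\tag{1}
$$

where $x\in\mathbb R^n$ and $\rho_j>0$. This class contains linear programming and constrained least absolute deviation fitting.

General smoothing theory gives subsequential stationarity [5]. Recent work proves convergence of whole sequences under Kurdyka–Łojasiewicz assumptions [6], [7], and nonoscillation of gradient trajectories of definable potentials [8]. The closest negative result that we know is due to Tao [9]. It concerns nonconvergent iterates of a splitting method for fractional programs with nonsummable smoothing parameters. These works do not treat the feedback of [1]. In our example the problem is convex, the smoothing parameter may decay exponentially, and the state does converge.

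Our mechanism is related to two known features of continuous piecewise linear systems: unstable invariant cones in three dimensions [10] and the abrupt onset of relaxation oscillations [11]. We also use the classical cone estimate of stable manifold theory [12].

The contributions are the following. First, we give an open set of problems (1) on which $\dot u\not\to0$ from almost every initial point. Such problems exist for every choice of kernels and decay schedule in the classes defined below. Second, we prove that no smaller configuration of active kinks and constraints can fail. Third, we find the sharp decay order of the tail of $\int\|\dot u\|^2$ for the original schedule. Fourth, we modify the penalty so that $\dot u\to0$ under our standing assumptions.

Section II specifies the smoothing functions, and Section III presents the network and the test problem. Section IV states the results, which are proved in the Appendix. Section V gives explicit instances. We write $s_+=\max\{s,0\}$ and use the Euclidean norm.

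## II. Smoothing Approximation

We smooth $s_+$ by $\mu\phi(s/\mu)$ and $|s|$ by $\mu\theta(s/\mu)$, as in [13].

*Definition 1:* The kernels $\phi,\theta:\mathbb R\to\mathbb R$ are *admissible* if they are convex, have Lipschitz derivatives, and satisfy the following conditions.

1) $0\le\phi(s)-s_+\le1$ and $\phi'(0)=1/2$. As $s\to-\infty$, both $\phi(s)$ and the Lipschitz constant of $\phi'$ on $(-\infty,s]$ tend to zero.
2) $\theta$ is even and $0\le\theta(s)-|s|\le2$.
3) $\phi$ is $C^2$ with $\phi''>0$ where $0<\phi'<1$, and $\theta$ is $C^2$ with $\theta''>0$ where $|\theta'|<1$.

These conditions give $0\le\phi'\le1$ and $s\phi'(s)\le\phi(s)$. The functions $\phi'(-s)$ and $1-\theta'(s)$ are monotone and integrable on $(0,\infty)$, so

$$
\phi'(-s)=o(1/s),\qquad 1-\theta'(s)=o(1/s)\qquad(s\to+\infty).\tag{2}
$$

*Example 1:* The four kernels of [1, Example 1] are

$$
\phi_1(s)=\ln(1+e^s),\qquad \phi_2(s)=\tfrac12\big(s+\sqrt{s^2+4}\big),
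$$

$$
\phi_3(s)=\begin{cases}(s+1)^2/4,&|s|\le1\\ s_+,&|s|>1,\end{cases}\qquad \phi_4(s)=s_++\tfrac12e^{-|s|}
$$

where a sign misprint in $\phi_4$ has been corrected. The kernel in [1, (6)] is $\theta_H(s)=s^2+1/4$ for $|s|\le1/2$, and $\theta_H(s)=|s|$ otherwise. Every pair $(\phi_i,\theta_H)$ is admissible.

Let $q=\sum_i(g_i)_+$ and

$$
\tilde f(x,\mu)=\langle d_0,x\rangle+\mu\sum_j\rho_j\theta\Big(\frac{\langle d_j,x\rangle-\ell_j}{\mu}\Big),\qquad
\tilde q(x,\mu)=\mu\sum_i\phi\Big(\frac{g_i(x)}{\mu}\Big).
$$

These are convex smoothing functions of $f$ and $q$ in the sense of [1, Definition 1]. Their gradients are always taken in $x$.

## III. Neural Network and Test Problem

We assume throughout that:

(A1) a point $\hat x$ with $\beta:=-\frac14\max_i g_i(\hat x)>0$ is given;

(A2) the feasible set is bounded;

(A3) problem (1) has a unique minimizer $x^*$.

The first two assumptions are those of [1]. Let $I=\{i:g_i(x^*)=0\}$ index the active constraints and $J=\{j\ge1:\langle d_j,x^*\rangle=\ell_j\}$ the active kinks.

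The network [1, (11), (14)] is

$$
\dot u=-\nabla\tilde f(u,\nu)-\sigma(u,\nu)\nabla\tilde q(u,\nu),\qquad u(0)=u_0\tag{3}
$$

with

$$
\sigma(x,\mu)=\frac{\big(|\langle\nabla\tilde f,\nabla\tilde q\rangle|+\Lambda\mu\big)\|x-\hat x\|^2}{\max\{\beta^2,\|\nabla\tilde q\|^2\|x-\hat x\|^2\}}.\tag{4}
$$

Here $\Lambda$ is the product $\lambda\beta$ of [1].

We allow any positive $C^1$ schedule $\nu$ decreasing to zero such that $\mu_0:=\nu(0)\le\beta/(m-1)$ and $\alpha:=-\dot\nu/\nu$ has a finite limit $\alpha_\infty$. With $\bar\alpha=\max\{1,\sup\alpha\}$, we allow any

$$
\Lambda\ge\bar\alpha\big(2q(u_0)/\mu_0+4m\big).\tag{5}
$$

This includes the schedule $\nu=\mu_0e^{-t}$ and the value of $\lambda$ prescribed in [1].

The multiplier estimates of the network are $\pi_i(t)=\sigma(u,\nu)\phi'(g_i(u)/\nu)$. Thus $-\dot u=\nabla\tilde f+\sum_i\pi_ia_i$ is the residual of the stationarity equation.

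We also consider the modified penalty

$$
\sigma^\flat(x,\mu)=\min\Big\{1,\frac{\tilde q(x,\mu)}{m\mu}\Big\}\,\sigma(x,\mu).\tag{6}
$$

Our test problem is

$$
\begin{array}{ll}
\min & -x_1+\rho\,|6x_1+x_2+x_3|\\[2pt]
\text{such that} & x_1+x_2\le0,\quad -x_2\le0,\quad -x_1-3\le0,\\
& x_3-1\le0,\quad -x_3-1\le0.
\end{array}\tag{7}
$$

Feasibility gives $x_1\le-x_2\le0$, so the unique minimizer is $x^*=0$.

Put $\gamma=\beta/\|\hat x-x^*\|$, with $\gamma=\infty$ if $\hat x=x^*$. For (7) we have $4\beta\le\hat x_2$, so $0<\gamma\le1/4$. Let $s^*<0$ solve $\phi'(s^*)=\gamma$, and define

$$
\omega=\frac{\rho\,\gamma\,\theta''(0)}{\phi''(s^*)}.\tag{8}
$$

## IV. Limit Behavior

The state converges for every problem in our class.

*Proposition 1:* With either penalty (4) or (6), network (3) has a unique solution on $[0,\infty)$, and

$$
\limsup_{t\to\infty}\|u(t)-x^*\|/\nu(t)\le R
$$

for a constant $R$ independent of $u_0$ and $\Lambda$.

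The main result shows that the residual need not converge.

*Theorem 1:* Fix admissible kernels, a point $\hat x$ satisfying (A1) for (7), and $\rho$ such that $\omega>7/2$. For every allowed schedule there are $\varepsilon_0>0$ and a set $\mathcal N\subset\mathbb R^3$ of Hausdorff dimension at most two with the following property. For every $u_0\notin\mathcal N$ and every $\Lambda$ satisfying (5), the solution of (3), (4) satisfies:

1) $\limsup_{t\to\infty}\|\dot u(t)\|>\varepsilon_0$;
2) $\sigma(u(t),\nu(t))$ has no limit;
3) the vector $\pi(t)$ has no limit, although the problem has unique Lagrange multipliers.

The same holds for every problem (1) whose coefficients are sufficiently close to those of (7).

*Remark 1:* Theorem 1 disproves the velocity assertion of [1, Theorem 3]. The stationarity assertion, which is deduced from it there, remains true. If $u(t_k)\to\bar x$ with $t_k\to\infty$, then $\int_{t_k}^{t_k+1}\|\dot u\|^2\to0$. Hence there are $t_k'\in[t_k,t_k+1]$ with $\dot u(t_k')\to0$ and $u(t_k')\to\bar x$, and [1, Lemma 4] applies at these times.

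*Remark 2:* The mechanism can be described informally. While the second entry of the maximum in (4) is the larger, the network lowers $\tilde q/\nu$. This brings it to the point where the two entries are equal, and there the penalty begins to release the constraints. In (7), the kink deflects the released state in a direction that reduces $\|\nabla\tilde q\|$, which releases them further. The result is a fast displacement of size comparable to $\nu$.

The next theorem shows that the kink and both active constraints are needed.

*Theorem 2:* A solution of (3), (4) satisfies $\dot u(t)\to0$ in each of the following cases:

1) $J=\emptyset$;
2) $|I|\le1$;
3) $\sigma(u(t),\nu(t))$ converges, or $\pi(t)$ converges.

Call (1) *nondegenerate* if the vectors $a_i$ ($i\in I$) and $d_j$ ($j\in J$) are linearly independent. Problem (7) is nondegenerate. When $n\le2$, nondegeneracy forces case 1) or case 2).

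*Corollary 1:* Three is the least dimension of a nondegenerate problem (1), satisfying (A1)–(A3), on which (3), (4) can have $\dot u\not\to0$.

An integral estimate survives, and its order cannot be improved.

*Corollary 2:* For $\nu=\mu_0e^{-t}$, every solution of (3), (4) satisfies $\int_t^\infty\|\dot u\|^2ds=O(e^{-t})$. For the solutions in Theorem 1, this integral is not $o(e^{-t})$.

Finally, it is enough to let the value of $\tilde q$ decide when the constraints are released.

*Theorem 3:* With penalty (6), every solution of (3) satisfies $\dot u(t)\to0$ for every problem (1) satisfying (A1)–(A3).

## V. Examples

*Example 2:* In (7), take $\rho=10$ and $\hat x=(-2,1,0)^T$. All five constraints equal $-1$ at $\hat x$. The prescriptions of [1] for smooth constraints give

$$
\beta=\tfrac14,\qquad \nu(t)=\tfrac1{16}e^{-t},\qquad \Lambda=32q(u_0)+20.
$$

Here $\gamma=1/(4\sqrt5)$ and $\theta_H''(0)=2$, and all four kernels have $\phi_i''(s^*)\le1/2$. Therefore $\omega\ge2\sqrt5>7/2$. This one problem is a counterexample for all four smoothings. Its state error is $O(e^{-t})$, so the failure would be easy to miss in a plot of $u(t)$.

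*Example 3:* Introduce a variable $x_4$, replace the objective of Example 2 by $-x_1+10x_4$, and add the constraints $\pm(6x_1+x_2+x_3)\le x_4\le30$. This equivalent linear program has $J=\emptyset$, so $\dot u\to0$ from every initial point by Theorem 2. The failure thus comes from combining the feedback penalty with a smoothed objective.

## VI. Conclusion

The convergence of the state in the network of [1] does not extend to its residual, penalty or multipliers, even on nondegenerate convex piecewise linear problems. Within class (1), we have identified the smallest configuration that fails and a modification that prevents the failure. We have not proved that the bursts are asymptotically periodic, or that (6) gives a vanishing residual for general convex or nonconvex objectives.

## Appendix

We translate coordinates so that $x^*=0$, and put $z(t)=\tilde q(u,\nu)/\nu$. A time is *saturated* if the penalty in use, multiplied by $\|\nabla\tilde q\|^2$, equals $|\langle\nabla\tilde f,\nabla\tilde q\rangle|+\Lambda\nu$. For (4) this means $\|\nabla\tilde q\|\|u-\hat x\|\ge\beta$.

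The first lemma adapts the feasibility argument of [1].

*Lemma 1:* For either penalty, the solution is unique and global. At saturated times $\dot z\le-\Lambda/2$. Moreover, $z(t)\le m$ for $t\ge1$, and there are arbitrarily large unsaturated times.

*Proof:* The vector field is locally Lipschitz in $u$. Put $s_i=g_i(u)/\nu$. If $z\ge m$, then $s_i\ge0$ for some $i$. In the sum

$$
\langle u-\hat x,\nabla\tilde q\rangle=\sum_j\phi'(s_j)\big(g_j(u)-g_j(\hat x)\big)
$$

the $i$th term is at least $2\beta$. Each other term is at least $-\nu$ by convexity. The sum is therefore at least $\beta$, so the time is saturated for either penalty.

At a saturated time $\langle\nabla\tilde q,\dot u\rangle\le-\Lambda\nu$, and hence

$$
\dot z=\frac{\langle\nabla\tilde q,\dot u\rangle}{\nu}+\alpha\sum_is_i\phi'(s_i)\le-\Lambda+\bar\alpha z.
$$

By (5), both $z(0)$ and $m$ are below $\Lambda/(2\bar\alpha)$. Thus $z$ stays below this number, and $\dot z\le-\Lambda/2$ at saturated times. Since $q(u)\le\nu z$ and $q$ has bounded sublevel sets, the solution is bounded and global. The last two assertions follow from the rate of decrease and $z\ge0$. ■

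*Proof of Proposition 1:* If $K$ exceeds all entries of a Lagrange multiplier vector, the convex polyhedral function $f+Kq$ has the unique minimizer $0$. Its minimum is therefore sharp (see [14]): for some $c>0$,

$$
f(x)-f(0)+Kq(x)\ge c\|x\|.
$$

For $t\ge1$ we have $q(u)\le m\nu$. Hence the penalty is eventually bounded by a constant independent of $u_0$ and $\Lambda$. Convexity of $\tilde f$ and $\tilde q$ gives, for large $t$,

$$
\langle u,\dot u\rangle\le f(0)-f(u)+C_1\nu\le-c\|u\|+C_2\nu
$$

with constants that are also independent of $u_0$ and $\Lambda$. Thus $u\to0$. For $y=u/\nu$,

$$
\frac\nu2\frac d{dt}\|y\|^2\le-(c-\alpha\|u\|)\|y\|+C_2 .
$$

It follows that $\limsup\|y\|\le2C_2/c$. ■

We now work with $y=u/\nu$. Let $\Omega$ be its compact set of cluster points, and define

$$
F(y)=\Big\langle d_0-\sum_{j\notin J}\rho_j\operatorname{sign}(\ell_j)d_j,\,y\Big\rangle+\sum_{j\in J}\rho_j\theta(\langle d_j,y\rangle),\qquad
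Q(y)=\sum_{i\in I}\phi(\langle a_i,y\rangle).
$$

By (2) and Definition 1,

$$
\nabla\tilde f=\nabla F(y)+o(\nu),\qquad \nabla\tilde q=\nabla Q(y)+o(\nu),\qquad z=Q(y)+o(1).\tag{9}
$$

Consequently,

$$
\nu\dot y=\dot u+\alpha\nu y,\qquad \dot u=Y(y)+o(1),\qquad
Y=-\nabla F-\chi\frac{|\langle\nabla F,\nabla Q\rangle|}{\|\nabla Q\|^2}\nabla Q.\tag{10}
$$

For (4), $\chi=\min\{1,\|\nabla Q\|^2/\gamma^2\}$ and the error in (10) is $O(\nu)$. For (6), $\chi$ has the additional factor $\min\{1,Q/m\}$. The last term of $Y$ is zero where $\nabla Q=0$.

The field $Y$ is locally Lipschitz. Since $\|Y+\nabla F\|\le\|\nabla F\|$,

$$
\langle\nabla F,Y\rangle\le-\tfrac12\|Y\|^2.\tag{11}
$$

By Lemma 1, $\limsup z$ is approached along unsaturated times. So for (4) there is a point $y^\sharp\in\Omega$ with

$$
\|\nabla Q(y^\sharp)\|\le\gamma,\qquad Q(y^\sharp)=\max_\Omega Q.\tag{12}
$$

*Lemma 2:* Let $\Omega\subset\mathcal K$ and $\Psi\in C^1$. Suppose that $\limsup_k\frac d{dt}\Psi(y(t_k))<0$ whenever $t_k\to\infty$ and $y(t_k)$ converges to a point that does not minimize $\Psi$ on $\mathcal K$. Then every point of $\Omega$ minimizes $\Psi$ on $\mathcal K$.

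*Proof:* Fix a real number $s>\inf_{\mathcal K}\Psi$. By compactness, the derivative of $\Psi(y)$ is bounded above by a negative constant at all large times with $\Psi(y)\ge s$. Thus eventually $\Psi(y)\le s$. ■

*Proof of Theorems 2 and 3:* In case 3) of Theorem 2, $\dot u=-\nabla\Psi(y)+o(1)$, where $\Psi$ is either $F+(\lim\sigma)Q$ or $F$ plus a linear function. Since $\Psi$ is convex, Lemma 2 applies with $\mathcal K=\mathbb R^n$ and gives $\dot u\to0$. This also covers $I=\emptyset$ for both penalties, because then $\pi\to0$.

Next consider (4) with $|I|=1$, or (6) with $I\ne\emptyset$. In both cases there is $Q^*>\inf Q=0$ such that $\Omega\subset\mathcal K:=\{Q\le Q^*\}$ and, on $\mathcal K$, we have $\chi=1$ exactly when $Q=Q^*$.

- For (4) with $I=\{i\}$, take $Q^*=\phi(s)$, where $\phi'(s)=\gamma/\|a_i\|\le1/4$, and use (12).
- For (6), take $Q^*=m$ and use Lemma 1. If $Q(y)=m$, then $\langle a_i,y\rangle\ge0$ for some $i\in I$. Hence $\langle\nabla Q,-\hat x\rangle\ge2\beta$, so $\|\nabla Q\|\ge2\gamma$.

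It follows that $Y(y)=0$ at a point of $\mathcal K$ exactly when $\nabla F+s\nabla Q=0$ for some $s\ge0$ with $s(Q-Q^*)=0$. These are the optimality conditions for minimizing $F$ on $\mathcal K$. By (11), Lemma 2 applies to $\Psi=F$. Thus $Y=0$ on $\Omega$, which proves case 2) and Theorem 3.

It remains to treat (4) with $J=\emptyset$. By (A1) and (A3), $I\neq\emptyset$ and $\nabla F=-Gv$ for a constant $G>0$ and a unit vector $v$. Put

$$
\Psi=Q-\gamma\langle v,\cdot\rangle,\qquad w=\nabla Q/\gamma,\qquad s=\langle w,v\rangle.
$$

Then

$$
\frac{\langle\nabla\Psi,Y\rangle}{G\gamma}=s-1-\frac{|s|(\|w\|^2-s)}{\max\{1,\|w\|^2\}}.
$$

This is at most $-1$ if $s\le0$. It is at most $-(1-s)^2(1+s)$ if $s>0$ and $\|w\|<1$. It equals $s^2/\|w\|^2-1$ in the remaining case. Hence it is nonpositive, and it vanishes only if $w=sv$ with $s\ge1$.

The points with $w=v$ minimize $\Psi$. Near a cluster point with $w=sv$ and $s>1$, all large times are saturated, and (9) gives

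$$
\dot u=Y(y)-\Lambda\nu\,\nabla Q/\|\nabla Q\|^2+o(\nu).
$$

Along a sequence converging to such a point,

$$
\limsup\frac d{dt}\Psi(y)\le(1-1/s)\big(-\Lambda+\alpha_\infty\langle\nabla Q,y\rangle\big)<0
$$

because $\langle\nabla Q,y\rangle\le Q\le m$ there. Lemma 2 now gives $w=v$ on $\Omega$. Therefore $Y=0$ on $\Omega$. ■

The proof of Theorem 1 needs two lemmas on perturbed systems. In them, a prime denotes differentiation in a time variable $\tau$.

*Lemma 3:* Let a real $4\times4$ matrix $L$ have eigenvalues $p_1>p_2>0>-p_3$ and $0$, with corresponding eigencoordinates $X_1,X_2,X_3,X_0$. Put $U=\|(X_1,X_2)\|$ and $S=\|(X_3,X_0)\|$. If $\varepsilon$ is small, every bounded $C^1$ curve on $[\tau_0,\infty)$ with $\|X'-LX\|\le\varepsilon\|X\|$ satisfies $U\le\sqrt\varepsilon\,S$ throughout.

*Proof:* Almost everywhere, $U'\ge p_2U-C\varepsilon(U+S)$ and $S'\le C\varepsilon(U+S)$. Once $U>\sqrt\varepsilon S$, this inequality persists and $U'\ge p_2U/2$. This contradicts boundedness. ■

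Linear instability alone would not prove Theorem 1. A trajectory might cross the switching surface of (4) forever with an amplitude tending to zero. The next lemma excludes this.

*Lemma 4:* Let $h_0\in\mathbb R$, $h_1>h_2>0$ and $c_1,c_2>0$. Suppose that

$$
P(p)=(p+h_0)(p+h_1)(p+h_2)-c_1(p+h_2)+c_2(p+h_1)\tag{13}
$$

has roots $p_1>p_2>0>-p_3$. Then there is $\varepsilon>0$ with the following property.

Let $X=(r,e_1,e_2,\delta)$ be bounded and $C^1$ on a half-line $[\tau_0,\infty)$, with $\delta>0$ and $|\delta'|\le\varepsilon\delta$. Put $N=r_++|e_1|+|e_2|+\delta$. Suppose that each of the equations

$$
r'=\delta-h_0r_++c_1e_1-c_2e_2,\qquad e_j'=r_+-h_je_j\quad(j=1,2)\tag{14}
$$

holds with error at most $\varepsilon N$. If $\limsup r/N\ge0$, then $\liminf r/\delta>0$.

*Proof:* Let $L$ be the matrix of (14) on $\{r\ge0\}$, supplemented by $\delta'=0$. Its eigenvalues are $p_1,p_2,-p_3,0$. We take $X_0=\delta$ and normalize the eigenvector for $p_1$ to have $r=1$.

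*Step 1: A sign constraint.* For $D=|e_1|-2e_2$ we have, almost everywhere,

$$
D'\le-h_2D-(h_1-h_2)|e_1|-r_++3\varepsilon N.
$$

When $D\ge0$, we have $N\le r_++\frac32|e_1|+\frac12D+\delta$. For small $\varepsilon$ this gives $D'\le-\frac12h_2D+3\varepsilon\delta$. Since $|\delta'|\le\varepsilon\delta$, eventually

$$
|e_1|\le2e_2+C\varepsilon\delta.\tag{15}
$$

*Step 2: A forbidden cone.* Put $W=\|(X_2,X_3,X_0)\|$. Fix $\eta_0>0$ so small that the open cone $\mathcal C=\{W<\eta_0X_1\}$ lies in $\{r>0\}$. On its closure,

$$
X_1'\ge(p_1-C\varepsilon)X_1,\qquad W'\le p_2W+C\varepsilon X_1 .
$$

For small $\varepsilon$ the cone is forward invariant, and $X_1$ grows exponentially in it. A bounded solution therefore never enters $\mathcal C$.

*Step 3: For each $\eta>0$, if $\varepsilon$ is small enough, then $\liminf r/N\ge-\eta$.* Otherwise there are solutions $X^k$, with errors $\varepsilon_k\to0$, for which $\liminf r^k/N^k<-\eta$. For large $k$, we can choose arbitrarily late intervals $[\tau_k,\tau_k+T_k]$ on which $r^k/N^k\ge-\eta$, with equality at the left endpoint and with $r^k/N^k\ge-1/k$ at the right endpoint. Choose them so that (15) holds from time $\tau_k-k$ onward.

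By Gronwall's inequality and the Arzelà–Ascoli theorem, a subsequence of $X^k(\tau_k+\cdot)/N^k(\tau_k)$ converges locally uniformly on $\mathbb R$. We may also assume $T_k\to T\in[0,\infty]$. The limit is an exact solution of (14) with constant $\delta\ge0$, and

$$
r(0)=-\eta,\qquad N(0)=1,\qquad |e_1|\le2e_2\ \text{ on }\mathbb R .
$$

We show that this limit enters $\mathcal C$, which contradicts Step 2 for large $k$.

First, $r$ vanishes at a positive time. This is clear if $T<\infty$. If $T=\infty$ and $r<0$ on $[0,\infty)$, then $e_1,e_2$ decay exponentially, and necessarily $\delta=0$. Thus $e_2>0$, and $r\ge-\eta N$ implies $r\to0$. But $r'=c_1e_1-c_2e_2$ is eventually negative, since $h_1>h_2$. This is impossible for a negative function tending to zero.

Let $(\tau_-,\tau_+)$ be the maximal interval containing $0$ on which $r<0$. On it,

$$
r''=h_2c_2e_2-h_1c_1e_1,\qquad (e^{h_1\tau}r'')'=(h_1-h_2)h_2c_2e_2\,e^{h_1\tau}\ge0.
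$$

If $\tau_-$ is finite, $r$ has an interior minimum and is convex from there to $\tau_+$. If $\tau_-=-\infty$, the bound $|e_1|\le2e_2$ forces $e_1=0$ on the interval, so $r$ is convex on all of it. In both cases,

$$
r'(\tau_+)>0,\qquad r''(\tau_+-)\ge0.
$$

After $\tau_+$, and as long as $r\ge0$, we have $P(d/d\tau)r=h_1h_2\delta$. Define $r_1=r'+p_3r$ and $r_2=r_1'-p_2r_1$. Then

$$
r'=-p_3r+r_1,\qquad r_1'=p_2r_1+r_2,\qquad r_2'=p_1r_2+h_1h_2\delta.
$$

Across $\tau_+$, the second derivative $r''$ jumps by $-h_0r'$. The sum of the roots of $P$ gives $p_3-p_2-h_0=p_1+h_1+h_2$. The initial values at $\tau_+$ are therefore

$$
r_1=r'>0,\qquad r_2=r''(\tau_+-)+(p_1+h_1+h_2)r'>0.
$$

Hence $r,r_1,r_2$ remain positive for all $\tau>\tau_+$, and eventually $r\ge ce^{p_1\tau}$ with $c>0$. So $X_1$ is positive and eventually dominates the other coordinates. The limit solution enters $\mathcal C$, as claimed.

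*Step 4: Conclusion.* By Step 3, eventually $\|X'-LX\|\le\varepsilon'\|X\|$, where $\varepsilon'=C(\varepsilon+\eta)$ can be made arbitrarily small. Lemma 3 gives $U\le\sqrt{\varepsilon'}S$. Then

$$
(|X_3|/\delta)'\le-(p_3-C\varepsilon')|X_3|/\delta+C\varepsilon' .
$$

Thus $X/\delta$ is eventually within $O(\sqrt{\varepsilon'})$ of the null vector of $L$ with last entry $1$. The first entry of that vector is $h_1h_2/P(0)>0$. ■

*Proof of Theorem 1:* We treat (7) and the nearby problems together.

*Step 1: Zeros of $Y$.* For (7), the vectors $a_1=(1,1,0)^T$, $a_2=(0,-1,0)^T$ and $d_1=(6,1,1)^T$ form a basis, and

$$
d_0+\rho\zeta d_1+\pi_1^*a_1+\pi_2^*a_2=0\tag{16}
$$

with $(\zeta,\pi_1^*,\pi_2^*)=(0,1,1)$. For nearby data, (16) holds with nearby coefficients, so $|\zeta|<1$ and $\pi_i^*>0$. The intersection of the two constraint planes with the kink plane is then the unique minimizer, and its multipliers are unique. We again place it at $0$.

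Write $\pi_1^*a_1+\pi_2^*a_2=Gv$ with $G>0$ and $\|v\|=1$, and put $\sigma^*=G/\gamma$. Define $y^*$ by

$$
\theta'(\langle d_1,y^*\rangle)=\zeta,\qquad \phi'(\langle a_i,y^*\rangle)=\pi_i^*/\sigma^*\in(0,1/2),\quad i=1,2.
$$

Then $F$ and $Q$ are $C^2$ near $y^*$, and

$$
\nabla F(y^*)=-Gv,\qquad \nabla Q(y^*)=\gamma v,\qquad \langle v,y^*\rangle<0.
$$

If $Y(y)=0$, then $\nabla F+s\nabla Q=0$ for some $s\ge0$. Comparison with (16) gives $\theta'(\langle d_1,y\rangle)=\zeta$ and $s\phi'(\langle a_i,y\rangle)=\pi_i^*$. In particular $\nabla F\ne0$, so $\chi=1$ and $\|\nabla Q\|=G/s\ge\gamma$. Thus $s\le\sigma^*$, with equality only at $y^*$. We obtain

$$
Y(y)=0,\ y\ne y^*\quad\Longrightarrow\quad\|\nabla Q(y)\|>\gamma\ \text{ and }\ Q(y)>Q(y^*).\tag{17}
$$

*Step 2: A small residual confines $y$.* For every $\varrho>0$ there is $\varepsilon_0>0$, independent of $u_0$ and $\Lambda$, such that

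$$
\limsup\|\dot u\|\le\varepsilon_0\quad\Longrightarrow\quad\limsup\|y-y^*\|<\varrho.\tag{18}
$$

Otherwise, apply (10), (12) and Proposition 1 to a sequence of violating trajectories with $\varepsilon_0\to0$. This yields zeros $y^\sharp,\bar y$ of $Y$ with

$$
\|\nabla Q(y^\sharp)\|\le\gamma,\qquad Q(\bar y)\le Q(y^\sharp),\qquad \|\bar y-y^*\|\ge\varrho .
$$

By (17), first $y^\sharp=y^*$ and then $\bar y=y^*$, a contradiction.

*Step 3: The linearization.* Put $\Pi=\mathrm{Id}-vv^T$, $A=\nabla^2F(y^*)$ and $B=\sigma^*\nabla^2Q(y^*)$. Near $y^*$, the unsaturated branch of $Y$ is $-\nabla F+\gamma^{-2}\langle\nabla F,\nabla Q\rangle\nabla Q$. Its derivative at $y^*$ is

$$
M=-\Pi(A+B)-2vv^TB=\begin{pmatrix}-h_0&\mathbf a^T\\ \mathbf b&-H\end{pmatrix}
$$

in the decomposition $\mathbb Rv\oplus v^\perp$, with $H$ symmetric.

For (7) we have $v=(1,0,0)^T$, $B=k(a_1a_1^T+a_2a_2^T)$ and $A=k\omega d_1d_1^T$, where $k=\phi''(s^*)/\gamma$. Hence

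$$
M=-k\begin{pmatrix}2&2&0\\6\omega+1&\omega+2&\omega\\6\omega&\omega&\omega\end{pmatrix}.
$$

The factor $k>0$ affects none of the following sign conditions, so we check them with $k=1$. The eigenvalues of $H$ are $h_{1,2}=\omega+1\pm\sqrt{\omega^2+1}>1/2$. Also,

$$
\mathbf a^T(p+H)^{-1}\mathbf b=\frac{2(6\omega+1)p+2\omega}{(p+h_1)(p+h_2)}=\frac{c_1}{p+h_1}-\frac{c_2}{p+h_2}
$$

where $c_j=2\big((6\omega+1)h_j-\omega\big)/(h_1-h_2)>0$. The characteristic polynomial of $M$ is (13), namely

$$
P(p)=p^3+(2\omega+4)p^2+(2-6\omega)p+2\omega .
$$

Since $P(0)>0$ and $P(1)=7-2\omega<0$, it has two distinct positive roots and one negative root. These are the hypotheses on the coefficients in Lemma 4. They are open conditions, and $M$ and $v$ depend continuously on the data, so they also hold for nearby problems.

*Step 4: Reduction to Lemma 4.* Suppose that $\|y-y^*\|<\varrho$ eventually. We use the time $\tau=\int_0^t ds/\nu(s)$, so that $y'=\dot u+\alpha\nu y$ and $\nu'=-\alpha\nu^2$. With $w=\nabla Q(y)$, define

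$$
E(y)=-\nabla F+\frac{\langle\nabla F,w\rangle}{\|w\|^2}w,\qquad
r=G\Big(1-\frac{\|w\|^2\|u-\hat x\|^2}{\beta^2}\Big),
$$

$$
Z=\Pi\big(E(y)+\alpha_\infty\nu y^*\big),\qquad
\xi=\Lambda/\gamma-\alpha_\infty\langle v,y^*\rangle\ge\Lambda/\gamma .
$$

Put $N_0=r_++\|Z\|+\xi\nu$. We write $\simeq$ for equality up to an arbitrarily small multiple of $N_0$, provided $\varrho$ is small and $t$ is large. The required size of $\varrho$ will not depend on $u_0$ or $\Lambda$.

Equations (4) and (9) give

$$
\dot u=E(y)-\frac{r_+}{G}\frac{\langle\nabla F,w\rangle}{\|w\|^2}w-\Big(1-\frac{r_+}{G}\Big)\frac{\Lambda\nu}{\|w\|^2}w+o(\nu).
$$

Since $E\perp w$ and $w$ is close to $\gamma v$, we have $E\simeq\Pi E$. Therefore $\|\dot u\|=O(N_0)$ and

$$
y'\simeq(r_+-\xi\nu)v+Z.
$$

Next differentiate $r$ and $Z$. Using $u'=\nu\dot u$ and $\Pi\,DE(y^*)=-\Pi(A+B)$, we obtain

$$
r'\simeq-2\langle v,By'\rangle,\qquad Z'\simeq-\Pi(A+B)y'.
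$$

In block form,

$$
r'\simeq-h_0(r_+-\xi\nu)+\mathbf a^TZ,\qquad Z'\simeq\mathbf b(r_+-\xi\nu)-HZ.
$$

Take components in an orthonormal eigenbasis of $H$. Then $\mathbf a_1\mathbf b_1=c_1$ and $\mathbf a_2\mathbf b_2=-c_2$, so $\mathbf b_j\ne0$. Set

$$
e_j=\frac{Z_j}{\mathbf b_j}+\frac{\xi\nu}{h_j},\qquad \delta=\frac{P(0)}{h_1h_2}\,\xi\nu .
$$

These variables satisfy (14) with $\simeq$ in place of equality. Moreover, $\delta'/\delta\to0$, and $N$ is comparable to $N_0$ with constants independent of $\Lambda$.

By (9), replacing $w$ by $\nabla\tilde q$ changes $r$ by $o(\nu)$. Hence the unsaturated times from Lemma 1 give $\limsup r/N\ge0$. For small $\varrho$, Lemma 4 yields $\liminf r/\nu>0$. The trajectory is therefore unsaturated at all large times.

*Step 5: The exceptional set.* Such a trajectory eventually solves

$$
y'=-\nabla\tilde f+\big(\langle\nabla\tilde f,\nabla\tilde q\rangle-\Lambda\nu\big)\frac{\|\nu y-\hat x\|^2}{\beta^2}\nabla\tilde q+\alpha\nu y\tag{19}
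$$

with gradients evaluated at $(\nu y,\nu)$. By Definition 1, the contributions of the inactive constraints tend to zero together with their Lipschitz constants in $y$.

We can thus fix $\varrho$, small enough for Step 4, with the following property. For each integer $j$ and all large $t$, the right side of (19) minus $M(y-y^*)$ has a Lipschitz constant in $(y,\Lambda)$ small enough for Lemma 3, on the set $\|y-y^*\|\le\varrho$, $0\le\Lambda\le j$.

For integers $j$ and $T$, with $T$ sufficiently large depending on $j$, consider the solutions of (19) with $0\le\Lambda\le j$ that stay in this ball for $t\ge T$. Let $\mathcal E_{j,T}$ be the set of their pairs $(y(T),\Lambda)$. Apply Lemma 3 to the difference of two such solutions, with $L=\operatorname{diag}(M,0)$. It shows that on $\mathcal E_{j,T}$ the two unstable coordinates are Lipschitz functions of the stable coordinate and $\Lambda$. Hence $\mathcal E_{j,T}$ has Hausdorff dimension at most two.

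The backward solution map $(y(T),\Lambda)\mapsto u_0$ of (3) is locally Lipschitz on its open domain. Let $\mathcal N$ be the countable union of the images of the sets $\mathcal E_{j,T}$. Its dimension is at most two.

Choose $\varepsilon_0$ from (18). By Steps 2 and 4, $\limsup\|\dot u\|\le\varepsilon_0$ implies $u_0\in\mathcal N$. This proves assertion 1). Assertions 2) and 3) follow from case 3) of Theorem 2. ■

*Proof of Corollary 2:* By (10) and (11),

$$
\frac d{dt}\big(\nu F(y)\big)\le-\tfrac12\|\dot u\|^2+O(\nu).
$$

Since $y$ is bounded, integration over $[t,\infty)$ gives the upper bound.

For a solution in Theorem 1, choose $t_k\to\infty$ with $\|\dot u(t_k)\|\ge\varepsilon_0$. We have $\|\dot y\|=O(1/\nu)$, and $Y$ is locally Lipschitz. By (10), there is $c>0$ such that $\|\dot u\|\ge\varepsilon_0/2$ on $[t_k,t_k+c\nu(t_k)]$ for large $k$. Hence $\int_{t_k}^\infty\|\dot u\|^2ds\ge c\varepsilon_0^2\nu(t_k)/4$. ■
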